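\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{Sign Change Conditions for Several Linear Estimators
to be One Local Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is proved that $r$ linearly independent kernels on a finite univariate
design, $2\le r\le p$, come from one local polynomial regression of degree
$p-1$ with non-negative weights if and only if they pass the following test.
For $d=0,\ldots,p-r+1$, every non-zero combination of the kernels with
polynomial coefficients of degree at most $d$ has at most $p-1+d$ sign changes
on their joint support, zeros being given either sign. The bound $p-r+1$ is
best possible on every design with at least $2p-r+2$ points. For continuous
kernels in several variables, with singular weights allowed, a similar test
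along straight lines is necessary and sufficient once $r$ exceeds an explicit
threshold. This threshold is also best possible.
\end{abstract}

\section{Simultaneous Local Polynomial Regression}

We study $r$ linear estimates computed from the same observations
$y_1,\ldots,y_N$, taken at points $x_1<\cdots<x_N$. The basic example is the
estimation of a regression function together with its first $r-1$ derivatives.

A local polynomial regression (LPR) supplies all of these estimates from one
set of weights. Each of its kernels is the product of the weights and a
polynomial (M\"uller (1987), Hastie and Loader (1993)). For one kernel the
converse is known. Sidorenko and Riedel (2018a, Theorem~1; see also 2018b)
proved that a kernel satisfying the moment conditions comes from an LPR of
degree $p-1$ exactly when it changes sign at most $p-1$ times. For cubic
smoothing formulas this goes back to Henderson (1916); see Loader (1999,
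Chapter~1). The weights obtained in this way depend on the kernel, so these
results do not tell whether several kernels belong to the same fit. We settle
that question for every $r$, and treat kernels in several variables in
Section~2.

Let $N\ge p$, and let $\Pi_k$ denote the polynomials of degree at most $k$,
with $\Pi_k=\{0\}$ for $k<0$. We collect the coefficients of $y_i$ in a vector
$K_i=(K^1_i,\ldots,K^r_i)$. The estimator and its {\em moment map} are
\[
 \sum_{i=1}^N K_iy_i\ ,\qquad
 L(f)=\sum_{i=1}^N K_if(x_i)\ ,\quad f\in\Pi_{p-1}\ .
\]
The kernel $K^a$ is of {\em type} $(q,p)$ at $t$ if the $a$th component of
$L(f)$ is $f^{(q)}(t)$. We allow any moment map, so the kernels may refer to
different derivatives, different points, or integrals. We assume that
$K^1,\ldots,K^r$ are linearly independent and that $r\le p$. Both properties
hold whenever the components of $L$ are linearly independent.

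A {\em finite weighting} consists of numbers $w_i\ge0$, at least $p$ of them
positive. Its fit $\hat f$ minimizes $\sum_i w_i(f(x_i)-y_i)^2$ over
$\Pi_{p-1}$. In a general {\em weighting}, up to $p$ of the positive weights
may be infinite. Their terms are then replaced by the constraints $f(x_i)=y_i$,
as in interpolating moving least squares (Lancaster and \v{S}alkauskas (1981)).
A weighting {\em generates} $K$ if
\[
 \sum_{i=1}^N K_iy_i=L(\hat f)\qquad\mbox{for all } y\in\R^N .
\]

Let $E=\{i:K_i\ne0\}$ be the joint support. The {\em restriction} of $K$ to a
non-empty set $T\subset E$ is obtained by setting $K_i=0$ outside $T$; it has
its own moment map. For a sequence $F=(F_i)_{i\in E}$, let $S^-(F)$ be the
number of sign changes when zeros are deleted, and let $S^+(F)$ be the largest
number obtainable by giving signs to the zeros (Karlin (1968)).

One might expect that it suffices to count the sign changes of all linear
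combinations of the kernels. This fails already for $p=r=2$. On the design
$-3,-1,1,3$, the kernels
\[
 K^1=\tfrac14(1,1,1,1)\ ,\qquad K^2=\tfrac1{14}(-2,-1,1,2)
\]
are of types $(0,2)$ and $(1,2)$ at the origin, and each linear combination of
them is monotone. If both were products of the same weights with linear
functions, then $14K^2-3xK^1$ would change sign at most twice. It equals
$\frac14(1,-1,1,-1)$.

We therefore admit polynomial coefficients, and define
\[
 V_d=\left\{(R(x_i)\cdot K_i)_{i\in E}:\ R\in\Pi_d^{\,r}\right\},\qquad
 d_*=\begin{cases}0,& r=1,\\ p-r+1,& 2\le r\le p.\end{cases}
\]

\medskip\noindent{\bf Theorem~1.}
{\em For $r\le p$ linearly independent kernels, the following are equivalent.
\begin{itemize}
\item[(a)] One finite weighting generates $K$.
\item[(b)] $S^+(F)\le p-1+d$ for all $d\ge0$ and all non-zero $F\in V_d$.
\item[(c)] $S^+(F)\le p-1+d$ for $0\le d\le d_*$ and all non-zero $F\in V_d$.
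\item[(d)] Each restriction of $K$ to at most $p+d_*+1$ points is generated by
some finite weighting.
\end{itemize}
The four statements are also equivalent when infinite weights are admitted in
(a) and (d), and $S^+$ is replaced by $S^-$ in (b) and (c).}

\medskip
For $r=1$ the kernel has no zeros on $E$, so (c) says that it has at most $p-1$
sign changes. This is the theorem of Sidorenko and Riedel. For $r\ge2$, linear
programming duality alone would require coefficients of degree up to $N-p-1$.
The main point of Theorem~1 is that the degree does not depend on the design,
and decreases as $r$ grows from $2$ to $p$. When the whole Taylor polynomial is
estimated, linear coefficients suffice, and so do sets of $p+2$ points.

For uncorrelated errors with variances $\sigma_i^2$, the variances of the $r$
estimates add up to $\sum_i\sigma_i^2|K_i|^2$, where $|\cdot|$ is the Euclidean
norm. The connection between admissible linear estimators and locally best ones
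is classical (LaMotte (1982)). Theorem~1 shows that here an improvement can
always be made on a bounded number of points.

\medskip\noindent{\bf Corollary.}
{\em If some weighting, finite or not, generates $K$, then no $K'\ne K$ with
the same moment map satisfies $|K'_i|\le|K_i|$ for all $i$. Otherwise there is
such a $K'$ which differs from $K$ at no more than $p+d_*+1$ points and has
$|K'_i|<|K_i|$ at each of them.}

\medskip
For $r\ge2$, neither the degree in (c) nor the number of points in (d) can be
reduced, even in the basic example.

\medskip\noindent{\bf Theorem~2.}
{\em Let $2\le r\le p$. For every design with $N\ge2p-r+2$ and every $t$, there
are kernels of types $(0,p),\ldots,(r-1,p)$ at $t$ which no single weighting,
finite or not, generates, although $S^+(F)\le p-1+d$ for $0\le d\le p-r$ and
all non-zero $F\in V_d$. Each of their restrictions to at most $2p-r+1$ points
is generated by a finite weighting.}

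\section{Kernels in Several Variables}

For $r\ge2$, our proof that (a) and (d) are equivalent uses only that
interpolation from the $p$-dimensional model is uniquely solvable at any $p$
design points. Thus, for polynomials in several variables and scattered designs
with this property, the equivalence holds with $p$ replaced by the dimension of
the model. To obtain a criterion in terms of sign changes, we pass to
continuous kernels and count along lines.

Let $\Omega\subset\R^m$, $m\ge2$, be bounded and open. Let $K:\Omega\to\R^r$ be
bounded and continuous, with linearly independent components; $r$ may now exceed
$p$. The estimator is $\int_\Omega K(x)y(x)\,dx$. We say that $K$ {\em is an
LPR of degree} $p-1$ if
\begin{equation}\label{cont}
 K=wP\quad\mbox{almost everywhere in }\Omega\ ,
\end{equation}
where $w\ge0$ is a measurable scalar function and the components of $P$ are
polynomials of total degree at most $p-1$. For integrable $w$, this is the form
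of the equivalent kernels of the fit which minimizes $\int w(f-y)^2$. We also
allow $w$ to be singular at the zeros of $P$, which corresponds to the infinite
weights of Section~1.

We say that $K$ satisfies the {\em line condition} if, for every line $\ell$,
every $0\le d\le p-1$ and every vector $R$ of polynomials of degree at most $d$
on $\ell$, the function $R\cdot K$ has at most $p-1+d$ sign changes on
$\ell\cap\Omega$. Zeros are ignored in this count. Put
$U=\{x\in\Omega:K(x)\ne0\}$. Let $n_k=\binom{m+k}{m}$ for $k\ge0$, and $n_k=0$
for $k<0$.

\medskip\noindent{\bf Theorem~3.}
{\em The line condition is necessary for $K$ to be an LPR of degree $p-1$. It
is sufficient in each of the following cases:
\begin{itemize}
\item[(i)] $U$ is connected;
\item[(ii)] $\Omega$ is connected, $U$ is dense in $\Omega$, and $r>n_{p-3}$;
\item[(iii)] $r>n_{p-2}$.
\end{itemize}
In (ii) and in (iii), sufficiency fails for every $r\ge1$ which violates the
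stated bound, even when $\Omega$ is a ball and the kernels define linearly
independent functionals on the polynomials of degree at most $p-1$.}

\medskip
For the whole Taylor polynomial, $r=n_{p-1}$, the line condition is therefore
exact whatever the support. When $U$ is dense in a connected window, it is
exact for any number of local linear kernels, and for two or more local
quadratic kernels. For a single kernel it is insufficient as soon as $p\ge3$.

\section*{Appendix. Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three elementary facts. First, if $T$ consists of $k+2$ indices, the
divided difference coefficients
$c_i=\prod_{j\in T,\,j\ne i}(x_i-x_j)^{-1}$ alternate in sign, and
\begin{equation}\label{dd}
 \sum_{i\in T}c_iG(x_i)=0\qquad\mbox{for all } G\in\Pi_k\ .
\end{equation}
Second, an $n$-dimensional space of functions on a subset of the line takes
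arbitrary values at some $n$ points. Hence it contains a function with at least
$n-1$ sign changes. Third, if $A$ and $B$ are coprime polynomials, $\deg A=a$
and $\deg B\le j+1$, then
\begin{equation}\label{syl}
 A\,\Pi_j\oplus B\,\Pi_{a-1}=\Pi_{a+j}\ .
\end{equation}
Indeed, coprimality makes the sum direct, and the dimensions agree.

Call a non-empty set $T\subset E$ {\em scalable} if there are
$P\in\Pi_{p-1}^{\,r}$ and numbers $\lambda_i\ge0$, not all zero, such that
\begin{equation}\label{scal}
 P(x_i)=\lambda_iK_i\qquad\mbox{for } i\in T\ .
\end{equation}
Then $P\ne0$, so at most $p-1$ of the $\lambda_i$ vanish. Call $T$ {\em strictly
scalable} if all the $\lambda_i$ can be taken positive. By interpolation, sets
of at most $p$ points are strictly scalable. Both properties therefore pass to
non-empty subsets.

\medskip\noindent{\bf Lemma~1.}
{\em The restriction of $K$ to $T$ is generated by a weighting if and only if
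$T$ is scalable, and by a finite weighting if and only if $T$ is strictly
scalable.}

\medskip\noindent{\bf Proof.}
Independence of the kernels is not used here, so we may take $T=E$. A weighting
generates $K$ exactly when $\sum_iK_ie_i=0$ for all its residual vectors
$e_i=y_i-\hat f(x_i)$. If $|E|\le p$, unit weights on $p$ points which include
$E$, and zero weights elsewhere, give residuals vanishing on $E$. All the
statements are then true. Let $|E|>p$.

Fix a weighting, and put $I=\{i:w_i=\infty\}$. Let $\Pi^I$ consist of the
members of $\Pi_{p-1}$ which vanish at $x_i$ for $i\in I$. By the normal
equations, the residual vectors are precisely those $e$ which vanish on $I$ and
satisfy $\sum_{i\notin I}w_if(x_i)e_i=0$ for all $f\in\Pi^I$. Taking orthogonal
complements, we see that the weighting generates $K$ if and only if
\[
 K_i=w_iP(x_i)\quad(i\notin I)\qquad\mbox{for some } P\in(\Pi^I)^r .
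\]
In that case (\ref{scal}) holds with $\lambda_i=1/w_i$. These numbers are not
all zero because $|I|\le p$, and all are positive if $I$ is empty. Conversely,
given (\ref{scal}), take $w_i=1/\lambda_i$ on $E$ and $w_i=0$ elsewhere.
\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~1.}
We prove the finite and the general versions together. By Lemma~1, (a) and (d)
are statements about scalability, which is strict in the finite version.

(a)$\Rightarrow$(b). Let (\ref{scal}) hold on $E$, and let
$F_i=R(x_i)\cdot K_i$ with $R\in\Pi_d^{\,r}$. Then $\lambda_iF_i=G(x_i)$, where
$G=R\cdot P\in\Pi_{p-1+d}$. For any set $T\subset E$ of $p+d+1$ points,
(\ref{dd}) gives
\begin{equation}\label{id}
 \sum_{i\in T}\lambda_ic_iF_i=0\ .
\end{equation}
If $F$ alternated strictly on $T$, all $\lambda_i$ with $i\in T$ would vanish,
which is impossible. Thus $S^-(F)\le p-1+d$. If all $\lambda_i$ are positive
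and $F$ alternates weakly on $T$, then (\ref{id}) shows that $F$ vanishes on
$T$. Hence $G=0$ and $F=0$. This proves the bound for $S^+$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). Let $T\subset E$ have $p+d+1$ points, $0\le d\le d_*$. By
(\ref{dd}) and a dimension count, $(v_i)_{i\in T}$ is the vector of values of a
member of $\Pi_{p-1}$ if and only if $\sum_{i\in T}c_iv_iR(x_i)=0$ for all
$R\in\Pi_d$. Hence a vector $\lambda$ satisfies (\ref{scal}) for some $P$
exactly when it is orthogonal to the subspace
\[
 M=\{(c_iF_i)_{i\in T}:\ F\in V_d\}\ .
\]
We apply the theorems of Gordan and Stiemke (Schrijver (1986), Section~7.8).
The first says that $M^\perp$ contains a non-zero non-negative vector unless
$M$ contains a strictly positive one. The second says that $M^\perp$ contains a
strictly positive vector unless $M$ contains a non-zero non-negative one. The
two exceptions give a non-zero $F\in V_d$ with $S^-(F)\ge p+d$ or
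$S^+(F)\ge p+d$, respectively. The corresponding version of (c) excludes this.

(d)$\Rightarrow$(a). If $r=1$, then (\ref{id}) with $F=K$ shows that $K$ cannot
alternate on a scalable set of $p+1$ points. So $K$ has at most $p-1$ sign
changes. As in Sidorenko and Riedel (2018a), a polynomial with one zero at each
sign change has the signs of $\pm K$ on $E$. Thus $E$ is strictly scalable.

Let $r\ge2$. We may assume that $|E|>2p-r+2$. Since the kernels are independent
and $r\le p$, there is a set $T_0\subset E$ of $p$ points on which the vectors
$K_i$ span $\R^r$. Take $j\in E\setminus T_0$ and put $T_1=T_0\cup\{j\}$. Let
$\phi_i$, $i\in T_0$, be the Lagrange basis of $\Pi_{p-1}$. The vector
polynomials whose values on $T_0$ are multiples of the $K_i$ are
\[
 P_\lambda=\sum_{i\in T_0}\lambda_i\phi_iK_i\ ,\qquad\lambda\in\R^{T_0}.
\]
No $\phi_i(x_j)$ is zero, so the map $\lambda\mapsto P_\lambda(x_j)$ is onto
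$\R^r$. The requirement $P_\lambda(x_j)\in\R K_j$ therefore defines a subspace
of dimension $p-r+1$. Its section $\Lambda$ by the hyperplane
$\sum_{i\in T_0}\lambda_i=1$ is an affine space of dimension at most $p-r$.

For $k\in E\setminus T_1$, let $C_k$ be the set of $\lambda\in\Lambda$ such that
$P_\lambda(x_i)$ is a non-negative multiple of $K_i$ for all
$i\in T_1\cup\{k\}$. In the finite version we require a positive multiple. The
sets $C_k$ are convex. Any $p-r+1$ of them involve at most
\[
 (p+1)+(p-r+1)=2p-r+2
\]
points, on which (d) provides a solution of (\ref{scal}). Its multipliers do
not all vanish on $T_0$, so after normalization it gives a common point of
these $p-r+1$ sets.

Helly's theorem states that finitely many convex sets in an $n$-dimensional
affine space have a common point if every $n+1$ of them do. (Its use in sign
pattern problems goes back to Rademacher and Schoenberg (1950).) Hence all the
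$C_k$ have a common point $\lambda$, and $P_\lambda$ solves (\ref{scal}) on $E$
with the required signs. \hfill$\Box$

\medskip\noindent{\bf Proof of the Corollary.}
Let (\ref{scal}) hold on $E$. Suppose that $K'$ has the same moment map and that
$|K'_i|\le|K_i|$ for all $i$. Then $Z=K-K'$ vanishes outside $E$, annihilates
$\Pi_{p-1}$, and satisfies $|Z_i|^2\le2K_i\cdot Z_i$. Therefore
\[
 \sum_{i\in E}\lambda_i|Z_i|^2\le2\sum_iP(x_i)\cdot Z_i=0\ .
\]
So $Z$ is supported on at most $p-1$ points, and hence $Z=0$.

If no weighting generates $K$, Theorem~1 gives $d\le d_*$, $R\in\Pi_d^{\,r}$ and
a set $T$ of $p+d+1$ points on which $c_iR(x_i)\cdot K_i>0$. Put
$K'_i=K_i-\varepsilon c_iR(x_i)$ on $T$ and $K'_i=K_i$ elsewhere. The moment map
is unchanged by (\ref{dd}), and $|K'_i|<|K_i|$ on $T$ for small
$\varepsilon>0$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~2.}
We perturb the kernels of unweighted least squares. Translate so that $t=0$,
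and identify polynomials of degree less than $N$ with their values on the
design. Put $k=\lfloor r/2\rfloor$ and $l=r-k$.

Let $\pi_{p-k-1}$ and $\pi_{p-k}$ be the orthogonal polynomials of the indicated
degrees for the weights $x_i^{2k}$. They exist because at least $p+1$ of these
weights are positive, and they are coprime. In their span choose $C\ne0$ with
$C(0)=0$, and choose $A$ of degree $p-k$ not proportional to $C$. Put
$B=C/x^{l-k}$, which is a polynomial since $l-k$ is $0$ or $1$. Then $A$ and $B$
are coprime and $\deg B\le p-l$. Both $A$ and $C$ belong to the space
\[
 \Gamma=\Big\{g\in\R^N:\ \sum_ig_ix_i^j=0\ \mbox{ for }\ 2k\le j\le p+k-2\Big\}.
\]
By (\ref{syl}),
\begin{equation}\label{two}
 A\Pi_{p-l-1}\oplus B\Pi_{p-k-1}=\Pi_{2p-r-1}\ ,\qquad
 A\Pi_{p-l}\oplus B\Pi_{p-k-1}=\Pi_{2p-r}\ .
\end{equation}

We claim that $Bg\notin\Pi_{2p-r}$ for some $g\in\Gamma$. Suppose not. Let
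$c_i$ be the divided difference coefficients of a set $T$ of $2p-r+2$ points,
extended by zero. Then $(c_iB(x_i))$ is orthogonal to $\Gamma$, so
$c_iB(x_i)=x_i^{2k}G(x_i)$ for all $i$, with $G\in\Pi_{p-k-2}$. Since
$x^2GB\in\Pi_{2p-r}$,
\[
 0=\sum_ic_ix_i^2G(x_i)B(x_i)=\sum_ix_i^{2k+2}G(x_i)^2 .
\]
Hence $c_iB(x_i)=0$ for all $i$, and $B$ vanishes on $T$. This is impossible,
and the claim follows.

Fix such a $g$. For small $\varepsilon$, put
\[
 A_\varepsilon=A+\varepsilon g\ ,\qquad
 {\cal K}_\varepsilon=A_\varepsilon\Pi_{k-1}+B\Pi_{l-1}\ .
\]
Since $A_\varepsilon$ and $C$ lie in $\Gamma$, the moments of orders
$r,\ldots,p-1$ vanish on ${\cal K}_\varepsilon$. The space ${\cal K}_0$ is an
$r$-dimensional subspace of $\Pi_{p-1}$, so none of its non-zero members
annihilates $\Pi_{p-1}$. Thus the moments of orders $0,\ldots,r-1$ map
${\cal K}_0$ isomorphically onto $\R^r$. By continuity the same is true for
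${\cal K}_\varepsilon$. Hence ${\cal K}_\varepsilon$ has a basis of kernels of
types $(0,p),\ldots,(r-1,p)$. Their joint support is the whole design, because
$A$ and $B$ have no common zero. For these kernels,
\[
 V_d=A_\varepsilon\Pi_{k-1+d}+B\Pi_{l-1+d}\ .
\]

Take $d=p-r$. At $\varepsilon=0$, the $2p-r$ functions $x^jA_\varepsilon$ and
$x^jB$ which span $V_d$ form a basis of $\Pi_{2p-r-1}$, by (\ref{two}). So the
maximal minors of their matrix of values all have one strict sign, and this
persists for small $\varepsilon$. By cofactor expansion, the values of the
members of $V_d$ at any $2p-r+1$ points satisfy a linear relation with strictly
alternating coefficients. A member which alternates weakly at these points must
vanish at all of them, and is then zero. Thus $S^+(F)\le p-1+d$ for non-zero
$F\in V_d$.

The bound for smaller $d$ follows. Indeed, let $F\in V_d$ be non-zero, and give
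its zeros signs which attain $S^+(F)$. Choose $z$ in a gap of the design where
these signs do not change, or to the left of $x_1$ if there is no such gap.
Then $(x-z)F$ is a non-zero member of $V_{d+1}$ with
$S^+\ge\min\{N-1,S^+(F)+1\}$. So a violation at some $d<p-r$ would produce one
at $p-r$. The statement about restrictions now follows from the proof of
(c)$\Rightarrow$(d) above.

Finally, take $d=p-r+1$ and a small $\varepsilon\ne0$. The space $V_d$ contains
$BA_\varepsilon-AB=\varepsilon Bg$. By (\ref{two}), it also contains $2p-r+1$
functions which tend to a basis of $\Pi_{2p-r}$ as $\varepsilon\to0$. As
$Bg\notin\Pi_{2p-r}$, we get $\dim V_d\ge2p-r+2$. So some $F\in V_d$ has
$S^-(F)\ge2p-r+1=p+d$. By Theorem~1, no weighting generates the kernels.
\hfill$\Box$

\medskip
The next lemma is a form of the classical theorem on separately rational
functions; see Bochner and Martin (1948), Timorin (2011), and Koll\'ar, Kucharz
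and Kurdyka (2015). We include the usual interpolation argument, which needs
only continuity.

\medskip\noindent{\bf Lemma~2.}
{\em Let $f$ be continuous on an open box in $\R^m$. Suppose that, on the
intersection of the box with each line parallel to an axis, $\beta f=\alpha$
for some polynomials $\alpha$ and $\beta\ne0$ of degree at most $p-1$. Then
$Df=A$ on the box for some polynomials $A$ and $D\ne0$.}

\medskip\noindent{\bf Proof.}
We use induction on $m$, the case $m=1$ being trivial. Write the points as
$(z,s)$ with $s\in\R$, and let $\alpha_z/\beta_z$ represent $f(z,\cdot)$ in
lowest terms. Let $k$ be the largest value of
$\max\{\deg\alpha_z,\deg\beta_z\}$, attained at $z_0$. Fix distinct
$s_0,\ldots,s_{2k}$ in the range of $s$, and consider the equations
\[
 \alpha(s_j)=f(z,s_j)\beta(s_j)\ ,\qquad j=0,\ldots,2k\ ,
\]
for the $2k+2$ coefficients of $\alpha,\beta\in\Pi_k$. For any solution,
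$\alpha\beta_z-\beta\alpha_z\in\Pi_{2k}$ has $2k+1$ zeros and so vanishes. By
continuity, $\alpha=f(z,\cdot)\beta$. At $z_0$ the solutions are the constant
multiples of $(\alpha_{z_0},\beta_{z_0})$, so the system has rank $2k+1$ there,
and also nearby. The signed maximal minors give a solution for every $z$, and
this solution has $\beta\ne0$ for $z$ near $z_0$. The minors are affine in each
$f(z,s_j)$. By induction, $D_j(z)f(z,s_j)$ is a polynomial for some polynomial
$D_j\ne0$. Multiplying the solution by $\prod_jD_j$ gives $A$ and $D$.
\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~3.}
{\em Necessity.} Let (\ref{cont}) hold, and suppose that $R\cdot K$ alternates
strictly at $p+d+1$ points of a line. The alternation persists when the points
and $R$ are translated slightly. For almost every translation, $K=wP$ at all
the translated points. Then $R\cdot P$, which has degree at most $p-1+d$ on the
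line, alternates strictly at $p+d+1$ points. This is impossible.

\smallskip
{\em Factorization.} Assume the line condition, and let $K'$ and $K''$ be linear
combinations of the components of $K$. On a line $\ell$ with parameter $s$,
\begin{equation}\label{dep}
 s^jK',\ s^jK''\quad(0\le j\le p-1)\quad
 \mbox{are linearly dependent on }\ell\cap\Omega\ .
\end{equation}
Otherwise some combination of these $2p$ functions would have $2p-1$ sign
changes, contrary to the line condition with $d=p-1$.

Choose an open box in $\Omega$ on which $K^1\ne0$, and fix $a$. On every line
$\ell$ meeting the box, (\ref{dep}) gives $\beta K^a=\alpha K^1$ throughout
$\ell\cap\Omega$, with $\alpha,\beta\in\Pi_{p-1}$ and $\beta\ne0$. By Lemma~2,
$DK^a=AK^1$ on the box for some polynomials $A$ and $D\ne0$. It follows that
$\beta A=\alpha D$ on a segment of $\ell$, and hence on all of $\ell$. Thus
$\beta(DK^a-AK^1)=0$ on $\ell\cap\Omega$, and $DK^a=AK^1$ there by continuity.
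Such lines cover $\Omega$.

Pass to a common denominator for all $a$, and divide out the greatest common
divisor. We obtain a vector polynomial $Q$ whose components have no common
factor and such that, again by continuity, $K$ is parallel to $Q$ outside the
null set $Z=\{Q=0\}$. Thus
\[
 K=uQ\quad\mbox{on }\Omega\setminus Z\ ,
\]
where $u=K\cdot Q/|Q|^2$ is continuous. Let $e$ be the largest degree of a
component of $Q$. The components are linearly independent, so $r\le n_e$.

\smallskip
{\em Sign changes of $u$.} Let $Q'$ be a component of degree $e$. For each
irreducible factor of $Q'$, the combinations of the components which it divides
form a proper subspace. Hence some combination $Q''$ is coprime to $Q'$. Call a
line {\em good} if the restrictions of $Q'$ and $Q''$ to it are coprime and
that of $Q'$ has degree $e$. Good lines avoid $Z$, and they are dense among all
lines. This is clear for $e=0$. For $e>0$, take as the last coordinate direction
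any direction in which the leading form of $Q'$ does not vanish. The resultant
of $Q'$ and $Q''$ in that coordinate is then a non-zero polynomial in the other
coordinates, and the lines on which it does not vanish are good.

Take a good line which meets $U$. Then $u\ne0$ on some interval of this line. If
$e\ge p$, the sum $Q'\Pi_{p-1}+Q''\Pi_{p-1}$ is direct, which contradicts
(\ref{dep}). So $e\le p-1$, and the line condition applies with $d=e$. By
(\ref{syl}), the functions it tests include $uG$ for every $G\in\Pi_{2e}$.

Suppose that $u$ alternates strictly at $\sigma+1$ points of the line. Just
beyond the last of them there is an interval on which $u$ keeps its sign.
Placing $2e$ simple zeros of $G$ in this interval gives $uG$ at least
$\sigma+2e$ sign changes. Hence $\sigma+2e\le p-1+e$. Strict alternation at
points of $\Omega\setminus Z$ persists when the line is moved slightly.
Therefore
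\begin{equation}\label{usign}
 u\mbox{ has at most }p-1-e\mbox{ sign changes on every line.}
\end{equation}

\smallskip
{\em Sufficiency.} Let $U_+$ and $U_-$ be the open subsets of
$\Omega\setminus Z$ on which $u>0$ and $u<0$. Their union is $U\setminus Z$. If
one of them is empty, (\ref{cont}) holds with $w=|u|$ and $P=\pm Q$. Assume that
neither is empty. Then $e\le p-2$ by (\ref{usign}). Since $r\le n_e$, this
cannot occur in case (iii).

In case (i), $U_+\cup U_-$ is dense in the connected open set $U$. So some open
ball in $U$ meets both $U_+$ and $U_-$. A good line joins the two sets within
this ball. Along the joining segment, $u$ is continuous and non-zero and changes
sign, which is a contradiction.

In case (ii), $r\le n_e$ forces $e=p-2$, so $u$ changes sign at most once on
each line. As before, some open ball $B\subset\Omega$ meets both $U_+$ and
$U_-$. Put
\[
 B_+=B\setminus\overline{U_-}\ ,\qquad B_-=B\setminus\overline{U_+}\ .
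\]
These sets are open and non-empty. Since $U_+\cup U_-$ is dense, they are
disjoint and $U_\pm\cap B$ is a dense subset of $B_\pm$.

They are also convex. Suppose that a segment with ends in $B_+$ has an interior
point in $\overline{U_-}$. A small translation moves this point into $U_-$ and
keeps the ends in $B_+$. A further small motion puts the ends into $U_+$ and
keeps the interior point in $U_-$. This gives two sign changes on a line, which
is excluded. The argument for $B_-$ is the same. Hence there is an affine
function $H$ which is positive on $B_+$ and negative on $B_-$. In particular,
$U_\pm\cap B$ is dense in $B\cap\{\pm H>0\}$.

We claim that $uH\ge0$ throughout $\Omega\setminus Z$. Suppose that $z\in U_-$
and $H(z)>0$. A ray from $z$ through a point of $B\cap\{H=0\}$ passes first
through $B\cap\{H>0\}$ and then through $B\cap\{H<0\}$. After a small motion of
the ray, $u$ takes the signs $-,+,-$ along it, which is excluded. The case
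$z\in U_+$, $H(z)<0$ is symmetric. Thus (\ref{cont}) holds with $w=u/H$ and
$P=HQ$, which has degree $p-1$.

\smallskip
{\em Sharpness.} Let $\Omega$ be the unit ball, with coordinates
$\xi_1,\ldots,\xi_m$. For $\sigma=2$ or $\sigma=1$, and
$1\le r\le n_{p-1-\sigma}$, let $Q$ consist of $r$ independent polynomials of
degree at most $p-1-\sigma$. Put $K=uQ$, where $u$ is bounded and continuous and
has at most $\sigma$ sign changes on each line. Then the line condition holds.
If (\ref{cont}) also holds, then $u|Q|^2=w\,P\cdot Q$ almost everywhere. So the
polynomial $P\cdot Q$ has the strict sign of $u$ at almost every point where
$u\ne0$.

For (ii), take $\sigma=2$ and the concave function $u=1+\xi_2-\exp(\xi_1)$. Then
$U$ is dense. The non-zero polynomial $P\cdot Q$ would vanish on the surface
$\xi_2=\exp(\xi_1)-1$ near the origin. This is impossible because the
exponential function is transcendental.

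For (iii), take $\sigma=1$. Choose $4p$ points of $\Omega$ on a parabola, and
disjoint balls around them so small that no line meets three. Let $u$ vanish
outside the balls and have alternating strict signs inside them. Along almost
every small translate of the parabola, $P\cdot Q$ would have at least $4p-1$
sign changes. But its degree in the parameter of the parabola is at most $4p-6$.

In both examples we may multiply the positive part of $u$ by a large constant.
This changes no signs and makes the matrix $\int_\Omega uQQ^{\top}$ positive
definite. The functionals defined by the kernels are then linearly independent.
\hfill$\Box$

\bigskip\noindent{\bf References}

\medskip
Bochner, S. and Martin, W. T. (1948).
{\em Several Complex Variables.} Princeton University Press.

Hastie, T. and Loader, C. (1993).
Local regression: automatic kernel carpentry.
{\em Statist.\ Sci.} {\bf 8} 120--143.

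Henderson, R. (1916).
Note on graduation by adjusted average.
{\em Trans.\ Actuarial Soc.\ Amer.} {\bf 17} 43--48.

Karlin, S. (1968).
{\em Total Positivity}, Vol.~I. Stanford University Press.

Koll\'ar, J., Kucharz, W. and Kurdyka, K. (2015).
Curve-rational functions. arXiv:1509.05905.

LaMotte, L. R. (1982).
Admissibility in linear estimation.
{\em Ann.\ Statist.} {\bf 10} 245--255.

Lancaster, P. and \v{S}alkauskas, K. (1981).
Surfaces generated by moving least squares methods.
{\em Math.\ Comp.} {\bf 37} 141--158.

Loader, C. (1999).
{\em Local Regression and Likelihood.} Springer, New York.

M\"uller, H. G. (1987).
Weighted local regression and kernel methods for nonparametric curve fitting.
{\em J. Amer.\ Statist.\ Assoc.} {\bf 82} 231--238.

Rademacher, H. and Schoenberg, I. J. (1950).
Helly's theorems on convex domains and Tchebycheff's approximation problem.
{\em Canad.\ J. Math.} {\bf 2} 245--256.

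Schrijver, A. (1986).
{\em Theory of Linear and Integer Programming.} Wiley, Chichester.

Sidorenko, A. and Riedel, K. S. (2018a).
Sufficient conditions for a linear estimator to be a local polynomial
regression. arXiv:1803.06050 (manuscript dated 1993).

Sidorenko, A. and Riedel, K. S. (2018b).
Optimal boundary kernels and weightings for local polynomial regression.
arXiv:1803.06044 (manuscript dated 1993).

Timorin, V. (2011).
Planarizations and maps taking lines to linear webs of conics. arXiv:1108.1612.

\end{document}
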